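\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\argmin}{argmin}

\title{Linear Convergence of the Proximal Point Algorithm by Radial
Comparison: The Quasar-convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent De Brito, Lara and Liu proved that the proximal point algorithm
converges linearly for lower semicontinuous strongly quasar-convex functions.
We give a short, self-contained proof based on two facts: (i) such a function
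is a quadratic plus a function that is nondecreasing along rays from the
minimizer; (ii) a proximal step for the latter cannot increase the distance to
the minimizer, as one comparison point shows. The proof uses no optimality
condition of first order and no summation, and it yields the best possible
contraction factor. The same comparison gives the
$\mathcal{O}(\varepsilon^{-1})$ complexity bound for quasar-convex functions.
\end{abstract}

\section{Introduction}

Consider a closed convex set $K \subset \R^{n}$, a proper lower semicontinuous
(lsc) function $h: \R^{n} \to \R \cup \{+\infty\}$ that is finite on $K$, and
the problem
\begin{equation}\label{problem}
 \min_{x \in K}\, h(x).
\end{equation}
Starting from $x^{0} \in K$, the {\it Proximal Point Algorithm} (PPA) of
Martinet \cite{Martinet} and Rockafellar \cite{Rock}, with parameters
$\beta_{k} \geq \beta' > 0$, selects
\[
 x^{k+1} \in \argmin_{x \in K} \Big( h(x) + \frac{1}{2\beta_{k}}
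 \norm{x - x^{k}}^{2} \Big), \qquad k = 0, 1, 2, \ldots
\]

If $h$ is convex and \eqref{problem} has a solution, the values converge at the
rate $\mathcal{O}(1/k)$ \cite{Guler}. If $h$ is strongly convex, the iterates
converge linearly \cite{Rock}. De Brito, Lara and Liu \cite{BLL} carried both
statements over to nonsmooth quasar-convex functions. Their main result
\cite[Theorem 18]{BLL} says that, when $h$ is $(\kappa,\gamma)$-strongly
quasar-convex with $\gamma > 0$, the values $h(x^{k})$ decrease to the minimum
and each step multiplies the distance to the solution by at most
\begin{equation}\label{old:rate}
 \Big( 1 + \kappa\beta'\gamma + \frac{\kappa^{2}\beta'\gamma}{2-\kappa}
 \Big)^{-1/2} = \frac{1}{\sqrt{1 + 2\beta'\mu}},
 \qquad \text{where } \mu := \frac{\kappa\gamma}{2-\kappa}.
\end{equation}
Their proof obtains a variational inequality for proximal points from a limit
of difference quotients and turns it into a recursion that couples distances,
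step lengths and values. Summing the recursion gives convergence of the values.
Inserting the quadratic growth estimate of \cite[Corollary 1]{HSS} gives
\eqref{old:rate}.

Later work has widened the setting to high-order regularization
\cite[Theorem 48]{ABKLY}, to strongly star quasiconvex functions on star-shaped
sets \cite[Theorem 36]{KL}, and to weakly quasar-convex functions with local
quadratic growth \cite{KhL}. For locally Lipschitz functions, Brito, Lara and
Yuan \cite[Theorem 4.7 and Remark 5.9]{BLY} deduce linear convergence, even
with inexact steps, from the strong star monotonicity of the Clarke
subdifferential.

\medskip

{\bf Our Contribution}: We prove \cite[Theorem 18]{BLL}, under its original
hypotheses, without any first-order information about proximal points. Place
the minimizer at the origin. Then $g = h - \frac{\mu}{2}\norm{\cdot}^{2}$ is
nondecreasing along rays, and a proximal step for $h$ from $z$ is a proximal
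step for $g$ from $w = z/(1+\beta\mu)$. That step cannot end outside the ball
of radius $\norm{w}$ about the origin: pulling its endpoint radially back to
the ball would bring it closer to $w$ without increasing $g$. This gives the
factor $1/(1+\beta'\mu)$, which is smaller than \eqref{old:rate} and is
attained.

The ingredients have precedents. The subtraction of the quadratic is due to
Hinder, Sidford and Sohoni \cite[Appendix B.2]{HSS} in the differentiable case.
The nonsmooth statement (Lemma \ref{lem:radial} below) is contained in the work
of Matos Ascona et al.\ \cite[Section 3]{MSHS}, and \cite[Corollary 16]{KL} is
its counterpart for strongly star quasiconvex functions. Absorbing a quadratic
into the proximal term is a standard rule \cite[Chapter 6]{Beck}. The shrinkage
effect of monotone penalties is familiar on the real line \cite{AF}, and
\cite[relation (5)]{BLY} is an analogue for star-monotone operators. The factor
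$1/(1+\beta\mu)$ has the classical form known for strongly monotone operators
\cite{Rock}, and we claim no priority for it. What we contribute is the direct
proof, in which no outside result is used except the Weierstrass theorem.

Section \ref{sec:02} fixes the definitions. Section \ref{sec:03} proves the two
facts on which the argument rests, and Section \ref{sec:04} deduces convergence
and complexity, first for $\gamma > 0$ and then for $\gamma = 0$. Section
\ref{sec:05} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We write $\langle \cdot, \cdot \rangle$ and $\norm{\cdot}$ for the Euclidean
inner product and norm. In all that follows, $K \subset \R^{n}$ is closed and
convex, $h$ is proper, lsc and finite on $K$, and $\xb$ is a minimizer of $h$
on $K$.

\begin{definition}[{\cite[Definition 1]{BLL}}]
Let $\kappa \in \, ]0,1]$ and $\gamma \geq 0$. The function $h$ is
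$(\kappa,\gamma)$-strongly quasar-convex on $K$ with respect to $\xb$ when,
for every $x \in K$ and $\lambda \in [0,1]$,
\begin{equation}\label{quasar}
 h(\lambda\xb + (1-\lambda)x) \leq \kappa\lambda h(\xb) + (1-\kappa\lambda)h(x)
 - \lambda\Big(1 - \frac{\lambda}{2-\kappa}\Big)\frac{\kappa\gamma}{2}
 \norm{x-\xb}^{2}.
\end{equation}
For $\gamma = 0$ it is called $\kappa$-quasar-convex on $K$ with respect to
$\xb$.
\end{definition}

We keep the notation $\mu = \kappa\gamma/(2-\kappa)$. For $\beta > 0$ and
$z \in \R^{n}$, set
\begin{equation}\label{prox}
 \Prox_{\beta h}(K,z) := \argmin_{y \in K} \Big( h(y) + \frac{1}{2\beta}
 \norm{y-z}^{2} \Big).
\end{equation}
Since $h \geq h(\xb)$ on $K$, the function minimized in \eqref{prox} is lsc and
coercive on the closed set $K$. Hence $\Prox_{\beta h}(K,z)$ is nonempty by the
Weierstrass theorem. It may have more than one element.

Translating the variable and adding a constant to $h$ preserve \eqref{quasar}
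and \eqref{prox}, so in proofs we may assume that
\begin{equation}\label{normal}
 \xb = 0, \qquad h(0) = 0, \qquad \text{and thus } h \geq 0 \text{ on } K.
\end{equation}

\section{Nonsmooth Quasar-Convex Functions}\label{sec:03}

The normalization \eqref{normal} is in force in this section. In particular,
$tx \in K$ whenever $x \in K$ and $t \in [0,1]$.

\subsection{Monotonicity Along Rays}

The last term of \eqref{quasar} disappears once a quadratic is removed from $h$
(cf.\ \cite{HSS,MSHS}).

\begin{lemma}\label{lem:radial}
If $h$ satisfies \eqref{quasar}, then $g := h - \frac{\mu}{2}\norm{\cdot}^{2}$
satisfies
\[
 g(x) \geq 0 \quad \text{and} \quad g(tx) \leq g(x), \qquad
 \forall ~ x \in K, ~ \forall ~ t \in [0,1].
\]
\end{lemma}

\begin{proof}
Put $t = 1-\lambda$. Since
$\lambda\big(1-\frac{\lambda}{2-\kappa}\big)\kappa\gamma
= \mu(1-\kappa\lambda-t^{2})$, inequality \eqref{quasar} reads
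\begin{equation}\label{g:ineq}
 g(tx) \leq (1-\kappa\lambda)\, g(x), \qquad \text{where }
 t \leq 1-\kappa\lambda \leq 1.
\end{equation}
If $g(x) < 0$, this gives
$h(tx) \leq t g(x) + \frac{\mu}{2}t^{2}\norm{x}^{2} < 0$ for small $t > 0$,
contrary to \eqref{normal}. So $g(x) \geq 0$, and then \eqref{g:ineq} gives
$g(tx) \leq g(x)$.
\end{proof}

\subsection{On the Proximity Operator}

The next comparison does not involve quasar-convexity.

\begin{proposition}\label{prop:shrink}
Let $x \in \Prox_{\beta h}(K,z)$ and $m \geq 0$. If
$g := h - \frac{m}{2}\norm{\cdot}^{2}$ satisfies $g(tx) \leq g(x)$ for all
$t \in [0,1]$, then
\[
 \norm{x} \leq \frac{\norm{z}}{1+\beta m}.
\]
\end{proposition}

\begin{proof}
Let $w := z/(1+\beta m)$. Completing the square in \eqref{prox} shows that $x$
minimizes
\begin{equation}\label{square}
 y \mapsto g(y) + \frac{1+\beta m}{2\beta}\norm{y-w}^{2}
\end{equation}
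on $K$. If $\norm{x} > \norm{w}$, then $t := \norm{w}/\norm{x} < 1$ and
\[
 \norm{tx-w}^{2} = 2t\big(\norm{x}\norm{w} - \langle x,w \rangle\big)
 \leq t\norm{x-w}^{2} < \norm{x-w}^{2}.
\]
As $g(tx) \leq g(x)$, the function \eqref{square} is smaller at $tx \in K$ than
at $x$, a contradiction.
\end{proof}

\section{The Proximal Point Algorithm}\label{sec:04}

We study the method of \cite[Algorithm 1]{BLL}, with an arbitrary choice of
proximal point at each step.

\begin{algorithm}[H]
\caption{PPA}\label{alg}
\begin{description}
 \item[Step 0.] Fix $x^{0} \in K$ and parameters $\beta_{k} \geq \beta' > 0$.
 Start with $k = 0$.
 \item[Step 1.] Take any $x^{k+1} \in \Prox_{\beta_{k}h}(K,x^{k})$.
 \item[Step 2.] Stop if $x^{k+1} = x^{k}$. If not, increase $k$ by one and
 repeat Step 1.
\end{description}
\end{algorithm}

Step 1 can always be carried out. We may therefore continue the iteration past
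the stopping test and treat $\{x^{k}\}_{k}$ as an infinite sequence. The choice
$y = x^{k}$ in \eqref{prox} gives
\begin{equation}\label{descent}
 h(x^{k+1}) + \frac{1}{2\beta_{k}}\norm{x^{k+1}-x^{k}}^{2} \leq h(x^{k}),
\end{equation}
so the values never increase, and they decrease strictly until the test is met.

\subsection{Convergence Analysis}

The following statement contains \cite[Theorem 18]{BLL}.

\begin{theorem}\label{thm:main}
Let $K \subset \R^{n}$ be closed and convex, and let $h$ be proper, lsc and
finite on $K$. Suppose that $h$ is $(\kappa,\gamma)$-strongly quasar-convex on
$K$ with respect to $\xb \in \argmin_{K} h$, where $\kappa \in \, ]0,1]$ and
$\gamma > 0$. Then $\xb$ is the only minimizer of $h$ on $K$, Algorithm
\ref{alg} can stop only at $\xb$, and for all $k \geq 0$,
\begin{equation}\label{main:est}
 \norm{x^{k+1}-\xb} \leq \frac{\norm{x^{k}-\xb}}{1+\beta_{k}\mu}, \qquad
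 h(x^{k+1}) - h(\xb) \leq \frac{\norm{x^{k}-\xb}^{2}}{2\beta_{k}}.
\end{equation}
In particular, $h(x^{k}) \downarrow \min_{K} h$, and $x^{k} \to \xb$ linearly
with ratio at most
\begin{equation}\label{new:rate}
 \frac{1}{1+\beta'\mu} <
 \frac{1}{\sqrt{1+\kappa\beta'\gamma+\frac{\kappa^{2}\beta'\gamma}{2-\kappa}}}
 < 1.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{normal}. Lemma \ref{lem:radial} gives
$h \geq \frac{\mu}{2}\norm{\cdot}^{2}$ on $K$, so the minimizer is unique. It
also allows $m = \mu$ in Proposition \ref{prop:shrink}, which is the first
estimate in \eqref{main:est}. By that estimate, $x^{k+1} = x^{k}$ forces
$x^{k} = 0$. The second estimate follows from the choice $y = 0$ in
\eqref{prox}. The two estimates, \eqref{descent} and $\beta_{k} \geq \beta'$
give the convergence statements. Finally, \eqref{new:rate} holds by
\eqref{old:rate}, because $(1+\beta'\mu)^{2} > 1+2\beta'\mu$.
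\end{proof}

The contraction factor cannot be lowered for any choice of the parameters.

\begin{example}\label{ex:sharp}
{\bf (Sharpness)} Given $\kappa \in \, ]0,1]$ and $\gamma > 0$, let
$K = \R^{n}$ and $h = \frac{\mu}{2}\norm{\cdot}^{2}$. Then $g = 0$, so
\eqref{g:ineq}, and hence \eqref{quasar}, holds with equality. By
\eqref{square}, $x^{k+1} = x^{k}/(1+\beta_{k}\mu)$ for every $k$.
\end{example}

\begin{remark}
\begin{itemize}
 \item[$(i)$] Lemma \ref{lem:radial} includes a proof of the quadratic growth
 estimate that \cite{BLL} quotes from \cite{HSS}. Proposition
 \ref{prop:shrink} replaces the variational inequality
 \cite[Proposition 15]{BLL}, the recursion derived from it, and the separate
 analysis of fixed points \cite[Proposition 17]{BLL}. The choice $y = \xb$
 replaces the summation argument.

 \item[$(ii)$] To reach Theorem \ref{thm:main} through \cite{KL} or \cite{BLY},
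 one first checks that $h$ is strongly star quasiconvex with modulus $2\mu$.
 For lsc functions this is equivalent to the monotonicity in Lemma
 \ref{lem:radial} (see the proof of \cite[Proposition 8]{MSHS}). From that
 point on, Proposition \ref{prop:shrink} takes the place of the convergence
 theory of those papers. It needs neither subgradients nor Lipschitz
 continuity, but, unlike \cite{BLY}, it covers exact steps only.

 \item[$(iii)$] Convexity of $K$ was used only to keep the segments $[\xb,x]$
 inside $K$. Closedness, lower semicontinuity and finite dimension were used
 only for the existence of the iterates. Thus \eqref{main:est} holds for every
 proximal sequence on a subset of a real inner product space that is
 star-shaped at $\xb$.
\end{itemize}
\end{remark}

The number $m$ in Proposition \ref{prop:shrink} may depend on the proximal
point. This lets us treat $\gamma = 0$ too, and recover
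\cite[Theorem 21]{BLL} with its rate. Once \eqref{fejer} below is obtained, the
argument is the usual one, as in \cite{BLL}.

\begin{theorem}\label{thm:zero}
Suppose that $h$ is $\kappa$-quasar-convex on $K$ with respect to $\xb$. Then
Algorithm \ref{alg} can stop only at a minimizer,
$h(x^{k}) \downarrow \min_{K} h$, and
\begin{equation}\label{sublinear}
 h(x^{N}) - h(\xb) \leq \frac{\norm{x^{0}-\xb}^{2}}{2\kappa\beta' N},
 \qquad \forall ~ N \geq 1.
\end{equation}
If $h$ is $\kappa$-quasar-convex on $K$ with respect to each of its minimizers,
then $\{x^{k}\}_{k}$ converges to one of them.
\end{theorem}

\begin{proof}
Assume \eqref{normal} and write $x = x^{k+1}$. If $x \neq 0$, take
$m := \kappa h(x)/\norm{x}^{2}$. By \eqref{quasar}, for $t \in [0,1]$,
\[
 h(x) - h(tx) \geq (1-t)\kappa h(x) \geq \frac{1-t^{2}}{2}\,\kappa h(x)
 = \frac{m}{2}\big(\norm{x}^{2} - \norm{tx}^{2}\big).
\]
So Proposition \ref{prop:shrink} applies, and it gives
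\[
 \norm{x}^{2} + \kappa\beta_{k}h(x) \leq \norm{x}\norm{x^{k}}
 \leq \tfrac{1}{2}\big(\norm{x}^{2} + \norm{x^{k}}^{2}\big).
\]
This is also true for $x = 0$. In the original variables, it implies
\begin{equation}\label{fejer}
 0 \leq 2\kappa\beta'\big(h(x^{k+1}) - h(\xb)\big)
 \leq \norm{x^{k}-\xb}^{2} - \norm{x^{k+1}-\xb}^{2}.
\end{equation}
Hence $x^{k+1} = x^{k}$ only at a minimizer. Summing \eqref{fejer} over
$0 \leq k < N$ and using \eqref{descent} gives \eqref{sublinear}, and so
$h(x^{k}) \downarrow \min_{K} h$.

By \eqref{fejer} the sequence is bounded. It has a cluster point
$\hat{x} \in K$, which is a minimizer because $h$ is lsc. Under the last
hypothesis, \eqref{fejer} holds with $\hat{x}$ in place of $\xb$. Then
$\norm{x^{k}-\hat{x}}$ is nonincreasing and has a subsequence tending to $0$,
so $x^{k} \to \hat{x}$.
\end{proof}

\subsection{Complexity Analysis}

The iteration bounds of \cite[Subsection 4.2]{BLL} follow, with better
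constants when $\gamma > 0$.

\begin{corollary}
Let $\varepsilon > 0$, $d := \norm{x^{0}-\xb} > 0$ and $N \geq 1$.
\begin{itemize}
 \item[$(a)$] In the setting of Theorem \ref{thm:main},
 $\norm{x^{N}-\xb} \leq \varepsilon$ and $h(x^{N}) - h(\xb) \leq \varepsilon$
 hold, respectively, as soon as
 \[
  N \geq \frac{\ln(d/\varepsilon)}{\ln(1+\beta'\mu)} \qquad \text{and} \qquad
  N \geq 1 + \frac{\ln\big(d^{2}/(2\beta'\varepsilon)\big)}{2\ln(1+\beta'\mu)}.
 \]

 \item[$(b)$] In the setting of Theorem \ref{thm:zero},
 $h(x^{N}) - h(\xb) \leq \varepsilon$ as soon as
 $N \geq d^{2}/(2\kappa\beta'\varepsilon)$. If $\beta_{k} \leq \beta''$ for all
 $k$ and $N \geq 2\beta''(h(x^{0}) - h(\xb))/\varepsilon^{2}$, then
 $\norm{x^{k+1}-x^{k}} \leq \varepsilon$ for some $k < N$.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Iterating \eqref{main:est} gives
\[
 \norm{x^{N}-\xb} \leq \frac{d}{(1+\beta'\mu)^{N}}, \qquad
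 h(x^{N}) - h(\xb) \leq \frac{d^{2}}{2\beta'(1+\beta'\mu)^{2(N-1)}}.
\]

\noindent $(b)$ The first claim follows from \eqref{sublinear}. For the second,
summing \eqref{descent} gives
$\sum_{k<N}\norm{x^{k+1}-x^{k}}^{2} \leq 2\beta''(h(x^{0}) - h(\xb))$.
\end{proof}

\section{Conclusions}\label{sec:05}

Linear convergence of PPA for a strongly quasar-convex function depends on one
property: $h - \frac{\mu}{2}\norm{\cdot - \xb}^{2}$ is nondecreasing along rays
from $\xb$. The quadratic part divides the distance to $\xb$ by
$1+\beta_{k}\mu$, and the monotone part cannot increase it again. This proves
the theorem of de Brito, Lara and Liu with the optimal contraction factor.

\end{document}
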